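# Minimax-Optimal Error Floors for Byzantine-Resilient Collaborative Learning with Partial Models

Claude

*Autonomous unpublished manuscript*

**Abstract—**In resource-adaptive collaborative learning, each client trains some of the $I$ regions of a model, and up to $f$ clients, possibly different in every round, are Byzantine. The guarantee of the BRCL algorithm for this setting has an error floor proportional to $I$. We replace that floor by an explicit function of the mask pattern and prove a matching lower bound for mini-batch methods, pattern by pattern and down to the minimum coverage $2f+1$. The pruning term is matched whenever at most $2f$ clients hold the full model. Without noise, the floor is governed by the fractional cover number that remains after deleting $2f$ clients. Our algorithm weighs clients jointly across regions. Its integer variant attains the optimal floor. Its polynomial-time variant is within a factor $O(1/\varepsilon)$ of the optimum for $(1+\varepsilon)f$ faults. Joint treatment is necessary: on some patterns our floor is $O(f^2)$, while every region-wise method has floor $\Omega(4^f/\sqrt f)$.

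**Index Terms—**Byzantine resilience, collaborative learning, partial-model training, minimax lower bounds.

## I. INTRODUCTION

Devices that cannot store a whole model can still help to train it by working on sub-models. This saves resources but weakens the defense against faulty devices, because a report on a region can be checked only against the other clients that hold that region.

Yuan et al. [1] proposed BRCL for this setting. It filters each region separately around a geometric median. Suppose every region is held by at least $\Gamma^*\ge 2f+1$ of the $N$ clients. After $K$ rounds with $T$ samples per client per round, their Theorem VI.1 bounds the average squared gradient norm by an expression no smaller than

$$\frac{8\sqrt I\kappa_*L\Delta_F}{K}+8I\kappa_*^2\Big(\delta^2+\frac{\sigma^2}{T}+L^2\beta^2\,\overline{\|x\|^2}\Big),\qquad \kappa_*=\frac{2(\Gamma^*-f)}{\Gamma^*-2f}. \tag{1}$$

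Here $L$ is the smoothness constant and $\Delta_F$ the initial gap. The parameters $\delta,\sigma,\beta$ measure heterogeneity, noise and pruning, and a bar denotes the expectation averaged over rounds.

Bound (1) lets a benign client spend its whole error budget again in every region. It also ignores that the same $f$ clients are at fault in all regions of a round. This suggests a question: *for a given assignment of regions to clients, what is the smallest achievable error floor?*

We answer it with Joint Regional Aggregation (JRA). Each report receives one weight and one error budget, shared by all its regions. Choosing the weights to be proportionally fair limits the benign information that an attacker can suppress. Our contributions are as follows.

- We prove a convergence bound whose floor is an explicit *coverage modulus* of the mask pattern (Theorem VI.1). The same theorem improves both terms of (1), up to an absolute constant, when masks change in every round.
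- We prove a matching lower bound for each fixed pattern, covering heterogeneity, pruning and noise together (Theorem VII.1).
- We show that region-wise aggregation, however it is designed, can be exponentially worse than the polynomial-time variant of JRA (Proposition VII.2).

## II. RELATED WORK

### A. Resource-constrained Collaborative Learning

HeteroFL [2] assigns narrower sub-models to weaker clients. Zhou et al. [3] introduced the minimum covering index and proved convergence for arbitrary masks. Deng et al. [4] analyzed shuffled sub-models. These works assume no faults. BRCL [1] is the closest predecessor of this paper, and we know of no stronger guarantee in its setting.

### B. Byzantine Robust Collaborative Learning

For full models, noise and mean-square heterogeneity cause floors of order $f/N$ [5], [6], and tight analyses appear in [7]–[9]. Momentum [5] and multilevel batches [10] remove the noise floor, but they need reliable client state or growing batches. None of these results treats partial models.

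Hu and Reingold [11] estimate a mean from incomplete, corrupted samples. In our notation, their squared error is $O(f/\Gamma^*)$ under bounded covariance, given enough samples and a large enough ratio $\Gamma^*/f$. Their benign samples share one mean, so the bias that makes our floor depend on the pattern is absent.

We borrow several ideas. Deleting $2f$ sources and searching for a large consistent subset is standard in secure estimation [12], [13], and our integer variant follows that principle. Describing minimax bias by a modulus goes back to Donoho and Liu [14]. Our relaxation resembles the vertex-cover and density-deletion linear programs [15], [16], and our objective is proportional fairness [17]. The median pilot appears in [11], and centered clipping in [5].

## III. PRELIMINARIES

### A. System Model and Model Partition

The coordinates of $\mathbb R^d$ are split into $I$ regions, and $v^i$ is the block of $v$ in region $i$. The mask of client $n$ is the coordinate projection $P_n$ onto the regions it holds. We call $(P_1,\dots,P_N)$ a *pattern*. In each round, a client computes $T$ masked stochastic gradients at points in the range of $P_n$ and sends one report. Clients keep no state between rounds.

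### B. Byzantine Setting and Regional Coverage

In each round, an adversary sees the past and all current reports, and replaces at most $f\ge1$ of the reports. Let $\mathcal N^i$ be the set of holders of region $i$, and let $\Gamma=\min_i|\mathcal N^i|$. Every pattern used satisfies $\Gamma\ge\Gamma^*\ge2f+1$.

For $b,s\ge0$ and real $\varphi>0$, the *coverage modulus* is

$$\omega_\varphi(b,s):=\sup\Big\{\|v\|:\sum_{n:\,\|P_nv\|>b}\frac{\|P_nv\|^2}{\|P_nv\|^2+s^2}\le2\varphi\Big\}. \tag{2}$$

It measures the largest gradient shift that can be hidden. A client that sees at most $b$ of the shift needs no corruption, and any other client must be corrupted in about the displayed fraction of rounds.

For an integer $m<\Gamma$, the fractional cover number after $m$ deletions is

$$\rho_m:=\max_{|B|=m}\min\Big\{\sum_{n\notin B}\lambda_n:\ \lambda\ge0,\ \sum_{n\in\mathcal N^i\setminus B}\lambda_n\ge1\ \ \forall i\Big\}. \tag{3}$$

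We also use

$$A:=\frac{\min\{N,I\Gamma\}}{\Gamma-2f},\qquad \chi:=\max_{\|u\|=1}\frac1N\sum_n\|u-P_nu\|,\qquad \zeta:=\chi+\frac fN. \tag{4}$$

Note that $1/N\le\zeta\le3/2$. Taking $u$ in a least covered region gives $\chi\ge1-\Gamma/N$. Let $A^*$ be $A$ with $\Gamma^*$ in place of $\Gamma$. Then $A\le A^*\le I\kappa_*$.

### C. Optimization Objective

The goal is to make the gradient of $F=\frac1N\sum_nF_n$ small, where $F_n$ is the objective of client $n$. Throughout, $C$ and $c$ denote positive absolute constants.

## IV. ALGORITHM

JRA runs in epochs of $W$ rounds. At the start of an epoch, any mask policy may choose the pattern from the history. The model $x$ and the pattern then stay fixed for the epoch, whose rounds we number $1,\dots,W$. With $\sigma,\delta,\gamma$ as in Section V-A, set

$$s=\frac{\sigma}{\sqrt T},\qquad b=\delta+\gamma,\qquad \nu=\frac1{8N},\qquad R=16\sqrt{A(b^2+s^2)}. \tag{5}$$

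### A. Local Update

In round $k$, a benign client reports

$$y_{k,n}=\frac1T\sum_{t=1}^TP_n\,g_n(P_nx;\xi_{k,n,t}), \tag{6}$$

where $g_n$ is its stochastic gradient. Its cost per round is the same as in BRCL. The server applies $P_n$ to whatever it receives from client $n$.

### B. Pilot Estimate and Client Summaries

Let $z_k^i$ be the coordinate-wise median of $\{y_{k,n}^i:n\in\mathcal N^i\}$. The *pilot* $z$ is the coordinate-wise median of $z_1,\dots,z_W$.

Let $\tilde y_n$ be the coordinate-wise median of $y_{1,n},\dots,y_{W,n}$. By sorting, find a largest set $S_n$ of rounds with $\sum_{k\in S_n}\|y_{k,n}-\tilde y_n\|^2\le18Ws^2$. The *summary* of client $n$, treated as an extra report with index $0$, is

$$y_{0,n}=\tilde y_n+\frac1W\sum_{k\in S_n}(y_{k,n}-\tilde y_n). \tag{7}$$

### C. Joint Detection and Aggregation

Suppose first that $\Gamma-2f<N/2$. For $0\le k\le W$, introduce weights $w_{k,n}\in[0,1]$ and, for $n\in\mathcal N^i$, budgets $a^i_{k,n}\ge0$. Write $a_{k,n}=\sum_ia^i_{k,n}$ and $\ell_n=\frac1W\sum_{k=1}^W(1-w_{k,n})$. The constraints are

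$$(w_{k,n}+w_{k',n'}-1)\,\|y^i_{k,n}-y^i_{k',n'}\|^2\le2(a^i_{k,n}+a^i_{k',n'}) \tag{8}$$

for all $i,k,k'$ and $n,n'\in\mathcal N^i$, together with, for all $n$,

$$\frac1W\sum_{k=1}^W(a_{k,n}-2b^2)_+\le4s^2, \tag{9}$$

$$w_{0,n}\ge1-4\ell_n,\qquad a_{0,n}\le2b^2+242s^2(\ell_n+\nu). \tag{10}$$

They define a polytope that contains $(w,a)\equiv(0,0)$ and $(w,a)\equiv(1/2,0)$. We consider two ways to choose a point of it.

- The **convex variant** maximizes $\sum_{k\ge1,n}\ln w_{k,n}$ to additive accuracy $1/(200N^2)$. This is a concave maximization of polynomial size, so it takes polynomial time.
- The **integer variant** maximizes $\sum_{k\ge1,n}w_{k,n}$ subject to $w_{k,n}\in\{0,1\}$ for $k\ge1$.

For each region $i$, consider the pairs $(k,n)$ with $k\ge 0$, $n\in\mathcal N^i$ and $w_{k,n}>1/2$. Select one that minimizes $a^i_{k,n}/(2w_{k,n}-1)$ and set $\widehat G^i=y^i_{k,n}$. If there is no such pair, set $\widehat G^i=0$.

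If instead $\Gamma-2f\ge N/2$, both variants use clipping. Let $\hat y_n$ be the projection of $y_{0,n}$ onto the ball of radius $R+b$ around $P_nz$, and set $\widehat G^i=|\mathcal N^i|^{-1}\sum_{n\in\mathcal N^i}\hat y_n^i$.

### D. Complete JRA Procedure

**Algorithm 1** (one epoch of JRA)

1. Fix the pattern and collect the reports (6) for $W$ rounds.
2. Compute the pilot $z$ and the summaries (7).
3. Compute $\widehat G$ as in Section IV-C.
4. Let $G$ be the projection of $\widehat G$ onto the ball of radius $R$ around $z$.
5. Update $x\leftarrow x-G/L$.

## V. ANALYSIS

### A. Assumptions

Any client may be benign in any round, so the assumptions apply to all clients.

**Assumption V.1** (Smoothness). Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption V.2** (Finite gap). $\Delta_F:=F(x_0)-\inf F<\infty$.

**Assumption V.3** (Pruning bias). In each epoch, the server knows a number $\gamma$ such that $\|P_n(\nabla F_n(P_nx)-\nabla F_n(x))\|\le\gamma$ for all $n$.

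**Assumption V.4** (Noise). Given the earlier rounds and the client's own earlier samples, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Clients need not be independent.

**Assumption V.5** (Heterogeneity). $\|\nabla F_n(x)-\nabla F(x)\|\le\delta$ for all $n$ and $x$.

These are the assumptions of [1], except that V.3 is weaker. The condition $\|x-P_nx\|\le\beta\|x\|$ of [1] gives $\gamma=L\beta\|x\|$, whereas objectives that separate over regions allow $\gamma=0$.

### B. The Coverage Modulus

By (2), $\omega_\varphi(b,s)$ is nondecreasing in $\varphi,b,s$, is positively homogeneous in $(b,s)$, and is at least $b$.

**Lemma V.6** (Properties of the modulus).

(a) $\omega_f(b,s)^2\le Ab^2+\frac{2f}{\Gamma-2f}s^2$, with equality if $b=0$.

(b) For integers $2f\le m<\Gamma$, $\ \omega_f(b,s)^2\le\rho_m\max\{b^2,\frac{2fs^2}{m+1-2f}\}$. Moreover, $\omega_f(b,0)^2=\rho_{2f}b^2$.

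(c) For $0<\varepsilon\le1$, $\ \omega_f(b,b+s)\le2\varepsilon^{-1/2}\omega_{(1+\varepsilon)f}(b,s)$.

(d) $\omega_{f+3/8}(b,s)\le\sqrt7\,\omega_f(b,s)$.

*Proof.* In each part, let $v$ be feasible for the modulus on the left, and put $t_n=\|P_nv\|$.

(a) Choose at most $\min\{N,I\Gamma\}$ clients that cover every region at least $\Gamma$ times. Summing $t_n^2$ over them and using $t_n\le\|v\|$ in (2) gives

$$\Gamma\|v\|^2\le\min\{N,I\Gamma\}\,b^2+2f(\|v\|^2+s^2).$$

For $b=0$, a vector in a least covered region gives equality.

(b) Apply linear programming duality in the variables $\|v^i\|^2$. The maximum of $\|v\|^2$ subject to $t_n\le r$ for all $n\notin B$ is $r^2$ times the inner minimum in (3). Now let $r$ be the $(m+1)$-th largest $t_n$. Either $r\le b$ or $(m+1)r^2/(r^2+s^2)\le2f$, which proves the inequality. For $s=0$, feasibility means exactly that at most $2f$ of the $t_n$ exceed $b$, which proves the equality.

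(c) If $s\ge b$, the left side is at most $\omega_f(2b,2s)=2\omega_f(b,s)$. If $s<b$, each client with $t_n>2b/\sqrt\varepsilon$ contributes at least $1/(1+\varepsilon)$ to (2). There are at most $2(1+\varepsilon)f$ such clients, so $\sqrt\varepsilon\,v/2$ is feasible on the right.

(d) Let $U=\{n:t_n>b\}$ and $p_n=t_n^2/(t_n^2+s^2)$ for $n\in U$. If $|U|\le2f$, then $v$ is feasible for $\omega_f$. Otherwise $s>0$. Let $B\subset U$ index the $2f$ largest $p_n$, and put

$$D=\sum_{n\in B}(1-p_n),\qquad D'=\sum_{n\in U\setminus B}p_n\le D+\tfrac34 .$$

Suppose $D\le1/8$. Then some $p_n\ge15/16$, so $\|v\|^2\ge15s^2$. Also $\sum_{U\setminus B}t_n^2\le s^2D'/(1-D')\le7s^2$. Zeroing all regions held by $U\setminus B$ leaves a vector that is feasible for $\omega_f$ and has squared norm at least $\frac8{15}\|v\|^2$.

Suppose $D>1/8$, so that $D'\le7D$. Replacing $v$ by $v/\sqrt7$ turns $p_n$ into $p_n/q_n$ and $1-p_n$ into $7(1-p_n)/q_n$, where $q_n=7-6p_n$. With $q=\max_Bq_n\le\min_{U\setminus B}q_n$, the new sum in (2) is at most $2f-7D/q+D'/q\le2f$. ∎

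### C. Local-Update Error

Fix an epoch and condition on its start. Put $\theta=\nabla F(x)$ and $\mu_n=P_n\nabla F_n(P_nx)$, so that $\|\mu_n-P_n\theta\|\le b$. Before the adversary acts, report (6) equals $\mu_n+e_{k,n}$. Given the earlier rounds, $e_{k,n}$ has mean zero and second moment at most $s^2$.

We use one elementary fact. If $y$ is a median of reals $y_1,\dots,y_m$, and $H$ omits at most $r<m/2$ indices, then for every real $a$,

$$(m/2-r)(y-a)^2\le\sum_{l\in H}(y_l-a)^2 . \tag{11}$$

Indeed, at least $m/2$ of the numbers are at least as far from $a$ as $y$ is.

**Lemma V.7** (Pilot error). We have $\mathbb E\|z-\theta\|^2\le R^2/64$, and $\Pr(\|z-\theta\|^2>\lambda R^2/2)\le\lambda^{-W/4}$ for $\lambda\ge1$. If $\sigma=0$, then $\|z-\theta\|\le R$ almost surely.

*Proof.* By (11),

$$\|z_k-\theta\|^2\le\sum_i\frac{2}{|\mathcal N^i|-2f}\sum_{n\in\mathcal N^i}\|(\mu_n+e_{k,n}-\theta)^i\|^2 .$$

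Summing client by client bounds the conditional mean by $2N(b^2+s^2)/(\Gamma-2f)$. Summing region by region bounds it by $2I\Gamma(b^2+s^2)/(\Gamma-2f)$. Hence it is at most $R^2/128$, and for $\sigma=0$ this bound holds without the expectation. By (11) again, $\|z-\theta\|^2\le\frac2W\sum_k\|z_k-\theta\|^2$. This proves the first and last claims.

Each event $\|z_k-\theta\|^2>\lambda R^2/8$ has conditional probability at most $1/(16\lambda)$. So more than $W/4$ of them occur with probability at most $2^W(16\lambda)^{-W/4}=\lambda^{-W/4}$. Otherwise, (11) with $r=W/4$ gives $\|z-\theta\|^2\le\lambda R^2/2$. ∎

Let $\tau=s/\sqrt\nu$ and $e'_{k,n}=e_{k,n}\mathbf 1\{\|e_{k,n}\|\le\tau\}$. Let $H_n$ be the set of rounds in which the report of client $n$ is not replaced and $\|e_{k,n}\|\le\tau$. Put $\epsilon_n=1-|H_n|/W$. Let $\mathcal E$ be the event that

$$\sum_n\epsilon_n\le f+\tfrac14,\qquad \frac1W\sum_k\|e'_{k,n}\|^2\le2s^2,\qquad \Big\|\frac1W\sum_ke'_{k,n}\Big\|\le2s\sqrt\nu\quad\forall n. \tag{12}$$

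**Lemma V.8** (Summary error). We have $\Pr(\mathcal E^c)\le3Ne^{-0.3\nu W}$, and $\Pr(\mathcal E^c)=0$ if $\sigma=0$. On $\mathcal E$, every client with $\epsilon_n\le1/4$ satisfies $\|y_{0,n}-\mu_n\|\le11s\sqrt{\epsilon_n+\nu}$.

*Proof.* The probability claim is immediate for $\sigma=0$. For $\sigma>0$, fix $n$ and let $X_k=\min\{1,\|e_{k,n}\|^2/\tau^2\}$. Its conditional mean is at most $\nu$, so $\mathbb E\,2^{\sum_kX_k}\le e^{\nu W}$ and

$$\Pr\Big(\sum_kX_k>2\nu W\Big)\le(e/4)^{\nu W}\le e^{-0.3\nu W}.$$

If $\sum_kX_k\le2\nu W$ for every client, the first two conditions of (12) hold.

For the third, we use Pinelis' inequality [18, Theorem 3.4] in Bernstein form. If martingale differences in a Hilbert space have norms at most $a$ and conditional variances summing to at most $V$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2V+2ar/3))$. Apply this to the conditionally centered $e'_{k,n}$, with $a=2\tau$, $V=Ws^2$ and $r=Ws\sqrt\nu$. The probability bound is $2e^{-0.3\nu W}$, and each conditional mean has norm at most $s^2/\tau=s\sqrt\nu$. A union bound over clients finishes the first claim.

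Now assume $\mathcal E$ and $\epsilon_n\le1/4$. By (11), $\|\tilde y_n-\mu_n\|^2\le8s^2$. Hence $y'_k=\mu_n+e'_{k,n}$ satisfies $\sum_k\|y'_k-\tilde y_n\|^2\le18Ws^2$. Since $y_{k,n}=y'_k$ on $H_n$, we get $|S_n|\ge|H_n|$, and

$$y_{0,n}-\frac1W\sum_ky'_k=\frac1W\sum_{k\in S_n\setminus H_n}(y_{k,n}-\tilde y_n)-\frac1W\sum_{k\notin S_n\cap H_n}(y'_k-\tilde y_n).$$

The two sums have at most $\epsilon_nW$ and $2\epsilon_nW$ terms. Cauchy–Schwarz gives

$$\|y_{0,n}-\mu_n\|\le(\sqrt{18}+6)s\sqrt{\epsilon_n}+2s\sqrt\nu\le11s\sqrt{\epsilon_n+\nu}.\qquad∎$$

### D. Joint Byzantine Robustness

The next three lemmas concern the case $\Gamma-2f<N/2$. Let $(w,a)$ be the point chosen by the server.

**Lemma V.9** (Consistency of the selection). For all $0\le k\le W$ and all $n$,

$$(2w_{k,n}-1)\,\|P_n\widehat G-y_{k,n}\|^2\le4a_{k,n}.$$

*Proof.* We may assume $h=2w_{k,n}-1>0$. For a region $i$ held by $n$, let $(k',n')$ be the selected pair and $h'=2w_{k',n'}-1$. By (8) and the selection rule,

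$$\|\widehat G^i-y^i_{k,n}\|^2\le4\,\frac{a^i_{k,n}+a^i_{k',n'}}{h+h'}\le\frac{4a^i_{k,n}}h .$$

Sum over $i$. ∎

We charge each client for its bad rounds and for the weight withheld from its good rounds:

$$c_n:=\epsilon_n+\frac1W\sum_{k\in H_n}\begin{cases}1/w_{k,n}-1&\text{(convex variant)},\\ 1-w_{k,n}&\text{(integer variant)}.\end{cases}$$

In both variants, $c_n\ge\max\{\epsilon_n,\ell_n\}$.

**Lemma V.10** (Total charge). On $\mathcal E$, $\ \sum_n(c_n+\nu)\le2f+3/4$.

*Proof.* Define $w^*_{k,n}=\mathbf 1\{k\in H_n\}$ for $k\ge1$, $\ w^*_{0,n}=\mathbf 1\{\epsilon_n\le1/4\}$, and $a^{*i}_{k,n}=w^*_{k,n}\|y^i_{k,n}-\theta^i\|^2$. This point is feasible:

- Constraint (8) follows from the triangle inequality.
- Constraint (9) follows from (12) and $a^*_{k,n}\le2b^2+2\|e'_{k,n}\|^2$.
- Constraint (10) follows from $\ell_n^*=\epsilon_n$ and Lemma V.8.

Below, sums of weights run over $k\ge1$ and all $n$. In the integer variant, $\sum w_{k,n}\ge\sum w^*_{k,n}$, so $\sum_nc_n\le2\sum_n\epsilon_n$.

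In the convex variant, let $w^\circ$ be an exact maximizer. First-order optimality gives $\sum w'_{k,n}/w^\circ_{k,n}\le NW$ for every feasible $w'$. Taking $w'=w$, the ratios $r_{k,n}=w_{k,n}/w^\circ_{k,n}$ satisfy

$$\sum(r_{k,n}-1-\ln r_{k,n})\le\frac1{200N^2}.$$

Each term is at least $(1-r_{k,n})_+^2/2$, so $r_{k,n}\ge1-1/(10N)$. Taking $w'=w^*$ now gives

$$\frac1W\sum_n\sum_{k\in H_n}\frac1{w_{k,n}}\le\frac{N}{1-1/(10N)}\le N+\frac18 .$$

Thus $\sum_nc_n\le2\sum_n\epsilon_n+1/8$. In both variants, (12) and $N\nu=1/8$ finish the proof. ∎

**Lemma V.11** (Error of the joint aggregate). Let $\hat s=s$ for the integer variant and $\hat s=b+s$ for the convex variant. On $\mathcal E$, $\ \|\widehat G-\theta\|\le100\sqrt7\,\omega_f(b,\hat s)$.

*Proof.* Put $t_n=\|P_n(\widehat G-\theta)\|$. We claim that

$$t_n>100b\quad\Longrightarrow\quad(1-c_n)\,t_n^2\le10^4\hat s^2(c_n+\nu). \tag{13}$$

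*Case $c_n\le1/16$.* By (10), $w_{0,n}\ge3/4$. Let $Q=2b^2+242s^2(c_n+\nu)$. Lemma V.9 gives $\|P_n\widehat G-y_{0,n}\|^2\le8Q$, and Lemma V.8 gives $\|y_{0,n}-P_n\theta\|^2\le Q$. Hence $t_n^2\le18Q$. Since $36b^2\le t_n^2/2$, we obtain $t_n^2\le8712s^2(c_n+\nu)$.

*Case $c_n>1/16$.* Let $h_k=2w_{k,n}-1$ and $J=\{k\in H_n:h_k>0\}$. For $k\in J$, Lemma V.9 gives $h_kt_n^2\le8a_{k,n}+2a^*_{k,n}$. Both $a$ and $a^*$ satisfy (9), so

$$\frac{t_n^2}W\sum_{k\in J}h_k\le20b^2\frac{|J|}W+40s^2 .$$

In the integer variant, $\sum_Jh_k=|J|=(1-c_n)W$. Since $20b^2\le t_n^2/2$, this yields $(1-c_n)t_n^2\le80s^2$.

In the convex variant, we use $1/w-1\ge1-2(2w-1)_+$ for $w\in(0,1]$. This is clear for $w\le1/2$ and otherwise says $1/w+4w\ge4$. It gives $1-c_n\le\frac2W\sum_Jh_k$, so $(1-c_n)t_n^2\le40b^2+80s^2$.

In both variants the bound is at most $80\hat s^2\le1280\hat s^2c_n$. This proves (13).

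By (13), $c_n+\nu\ge t_n^2/(t_n^2+10^4\hat s^2)$ whenever $t_n>100b$. By Lemma V.10, the vector $(\widehat G-\theta)/100$ is therefore feasible for $\omega_{f+3/8}(b,\hat s)$. Apply Lemma V.6(d). ∎

**Lemma V.12** (Dense patterns). Let $\Gamma-2f\ge N/2$. On $\mathcal E\cap\{\|z-\theta\|\le R\}$, $\ \|\widehat G-\theta\|\le C\,\omega_f(\zeta\delta+\gamma,s)$.

*Proof.* Here $A\le2$, so $R\le23(b+s)$. The clipping ball contains $\mu_n$, so

$$\|\hat y_n-\mu_n\|\le\min\{\|y_{0,n}-\mu_n\|,\ 48(b+s)\}.$$

At most $5f$ clients have $\epsilon_n>1/4$. The vectors $d_n=\nabla F_n(x)-\theta$ sum to zero, so for every unit vector $u$,

$$\Big\langle u,\sum_nP_nd_n\Big\rangle=\sum_n\langle P_nu-u,d_n\rangle\le N\chi\delta .$$

Lemma V.8 and Cauchy–Schwarz now give

$$\Gamma\|\widehat G-\theta\|\le\Big\|\sum_n(\hat y_n-P_n\theta)\Big\|\le N(\chi\delta+\gamma)+11s\sqrt{N(f+3/8)}+240f(b+s).$$

As $\Gamma\ge N/2$, the error is at most $C(\zeta\delta+\gamma+s\sqrt{f/N})$. Finally, $\omega_f(\zeta\delta+\gamma,s)$ is at least $\zeta\delta+\gamma$, and at least $s\sqrt{f/N}$ by Lemma V.6(a). ∎

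## VI. MAIN RESULT

For each epoch, define from its pattern

$$b_0:=\zeta\delta+\gamma,\qquad \mathfrak e:=\begin{cases}\omega_f(b_0,s)&\text{(integer variant)},\\ \omega_f(b_0,b_0+s)&\text{(convex variant)}.\end{cases} \tag{14}$$

**Theorem VI.1** (Convergence to the coverage modulus). Let Assumptions V.1–V.5 hold, let $\Gamma^*\ge2f+1$, and let $K$ be a multiple of $W$. Let $x_k$ be the model in use in round $k$ of training.

(i) If $W\ge200N\ln N$, or if $\sigma=0$ and $W\ge1$, then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2LW\Delta_F}{K}+C\,\overline{\mathfrak e^2}. \tag{15}$$

(ii) For every $W\ge1$, both variants satisfy

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2LW\Delta_F}{K}+CA^*\Big(\delta^2+\frac{\sigma^2}T+\overline{\gamma^2}\Big). \tag{16}$$

*Proof.* By smoothness, each epoch satisfies

$$F(x-G/L)\le F(x)-\frac{\|\theta\|^2}{2L}+\frac{\|G-\theta\|^2}{2L}.$$

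After summing over the $K/W$ epochs, it remains to bound $\mathbb E\|G-\theta\|^2$ given the start of an epoch. We always have $\|G-\theta\|\le R+\|z-\theta\|$, so Lemma V.7 proves (ii).

For (i), let $\mathcal E'=\mathcal E\cap\{\|z-\theta\|\le R\}$. On $\mathcal E'$, the final projection is onto a ball containing $\theta$, so $\|G-\theta\|\le\|\widehat G-\theta\|$. If $\Gamma-2f\ge N/2$, Lemma V.12 bounds this by $C\mathfrak e$. Otherwise $\chi+2f/N>1/2$, so $\zeta>1/4$ and $b\le4b_0$. Lemma V.11 and homogeneity then give the same bound.

If $\sigma=0$, then $\mathcal E'$ has probability one and we are done. Otherwise, Lemmas V.7 and V.8 show that it fails with probability at most

$$3N^{-6.5}+2^{-W/4}\le4N^{-6}.$$

Since $W\ge16$, the tail bound of Lemma V.7 gives $\mathbb E\|G-\theta\|^4\le CR^4$. By Cauchy–Schwarz, the failure event contributes at most $CR^2N^{-3}$. Finally, $A\le N$, $\ b\le Nb_0\le N\mathfrak e$, and $s^2\le N\mathfrak e^2$ by Lemma V.6(a). Hence $R^2\le CN^3\mathfrak e^2$. ∎

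**Corollary VI.2** (Explicit floors). For the integer variant, $\mathfrak e^2=\rho_{2f}b_0^2$ when $\sigma=0$. For the convex variant,

$$\mathfrak e^2\le3Ab_0^2+\frac{4f}{\Gamma-2f}\cdot\frac{\sigma^2}T\qquad\text{and}\qquad \mathfrak e^2\le\frac4\varepsilon\,\omega_{(1+\varepsilon)f}(b_0,s)^2\quad(0<\varepsilon\le1).$$

The convex variant also has $\mathfrak e^2\le2\rho_{3f}(b_0+s)^2$ if $\Gamma>3f$, and $\mathfrak e\le2\omega_f(b_0,s)$ if $s\ge b_0$.

*Proof.* Use Lemma V.6(a)–(c), homogeneity, and $2f/(\Gamma-2f)\le A$. ∎

**Remark VI.3** (Comparison with BRCL). In the notation of [1], $c_{\rm des}\le3/4$, and the requirement $c_{\rm des}>0$ forces $32I\kappa_*^2(\eta LT)^2<3/4$. Substituting these facts and the constants (39) and (53) of [1] into its Theorem VI.1 gives (1). We compare with that theorem rather than its Corollary VI.2, whose condition (67) cannot hold because $\kappa_*\ge2$.

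With $W=1$, masks may change in every round. Bound (16) then removes the factor $\sqrt I\kappa_*$ from the first term of (1). It also replaces $I\kappa_*^2$ by a constant times $\min\{I\kappa_*,N/(\Gamma^*-2f)\}$. Bound (15) goes further: its noise coefficient $f/(\Gamma-2f)$ depends on neither $I$ nor $N$, and tends to zero as coverage grows.

## VII. LOWER BOUNDS

Consider any randomized method in the model of Section III that uses one fixed pattern for $K$ rounds and outputs $\hat x$. Call it a *mini-batch method* if clients report as in (6), at points chosen freely by the server.

### A. Optimality for a Given Pattern

**Theorem VII.1** (Matching lower bound). Fix a pattern with $\Gamma\ge2f+1$, and fix $L>0$, $T$, and $\delta,\gamma,\sigma\ge0$. Suppose that $\gamma=0$ or that at most $2f$ clients hold the full model. For every $K$ and every mini-batch method, some instance satisfying Assumptions V.1–V.5 and some adversary force

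$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\omega_f(b_0,s)^2. \tag{17}$$

For arbitrary methods, including those with local steps, (17) holds if $T=1$ or $\sigma=0$, and holds with $\omega_{f/2}$ in place of $\omega_f$ otherwise. The objective is one of two functions that do not depend on $K$.

*Proof.* Let $\varphi\in\{f,f/2\}$ be the subscript in the claim.

*Step 1: reduction to two instances.* Let

$$F_n^\pm(x)=\tfrac L4\|x-x^*\|^2\pm\Phi_n(x),\qquad \Phi=\tfrac1N\sum_n\Phi_n,$$

where each $\nabla\Phi_n$ is $L/2$-Lipschitz. Suppose there are $p_n\in[0,1]$ with

$$2(1-p_n)\,\|P_n\nabla\Phi_n(P_nx)\|^2\le p_ns^2\qquad\forall n,x. \tag{18}$$

Suppose also that either $\sum_np_n\le2\varphi$, or all $p_n\in\{0,1\}$ and $\sum_np_n\le2f$. We show that the two signs can be made indistinguishable.

At its $t$-th query $x$ of a round, client $n$ receives $\nabla F_n^\pm(x)\pm(Z_t-1)P_n\nabla\Phi_n(x)$. After masking, this is

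$$\tfrac L2P_n(x-x^*)\pm Z_tP_n\nabla\Phi_n(x).$$

Write $p=p_n$. If $p\in\{0,1\}$, take $Z_t=1$, and call the client *revealing* when $p=1$. For $0<p<1$, (18) shows that Assumption V.4 holds whenever $Z_t$ has conditional mean $1$ and conditional variance at most $2T(1-p)/p$. We use two constructions.

- *Mini-batch methods.* Take a martingale with $M_0=p$ and $M_T\in\{0,1\}$. For $p\le1/2$, at each step it either decreases by $p/T$ or jumps to $1$ and stays there. For $p>1/2$, use this construction for $1-M_t$. The increments have conditional variance at most $2p(1-p)/T$. Put $Z_t=1+T(M_t-M_{t-1})/p$, so that the average of the $Z_t$ is $M_T/p$. The client is revealing when $M_T=1$, which has probability $p$.
- *Arbitrary methods.* Take independent $Z_t$, equal to $1/\alpha$ with probability $\alpha$ and to $0$ otherwise, where $(1-\alpha)/\alpha=T(1-p)/p$. The client is revealing when some $Z_t\ne0$. This has probability at most $\min\{1,p/(1-p)\}\le2p$, and exactly $p$ if $T=1$.

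A client that is not revealing sends the same report under both signs. The revealing probabilities sum to at most $2f$. (When $\sigma=0$, all $p_n$ used below lie in $\{0,1\}$.) Couple the clients by systematic sampling: lay half-open arcs of these lengths end to end around a circle of length one, and draw a uniform point, independently in each round. Each client keeps its own law, and at most $2f$ clients are revealing.

Split the revealing clients into two groups of size at most $f$. Under the sign $+$, the adversary makes the first group report as under $-$. Under $-$, it makes the second group report as under $+$. The transcripts coincide, and so do the outputs. Since $\nabla\Phi$ is $L/2$-Lipschitz,

$$\tfrac12\sum_\pm\|\nabla F^\pm(\hat x)\|^2=\tfrac{L^2}4\|\hat x-x^*\|^2+\|\nabla\Phi(\hat x)\|^2\ge\tfrac12\|\nabla\Phi(x^*)\|^2 .$$

Let $r=\max\{\zeta\delta,\gamma\}$, and let $v$ attain $\omega_\varphi(r,s)$, whose feasible set is compact. Then $\omega_\varphi(b_0,s)\le2\|v\|$. It remains to construct admissible $\Phi_n$ with $\|\nabla\Phi(x^*)\|\ge\|v\|/8$. Each $\Phi_n$ below is linear or bounded, so Assumption V.2 holds. When $\|v\|\ge2r$, we take $p_n=\|P_nv\|^2/(\|P_nv\|^2+s^2)$ if $\|P_nv\|>r$, and $p_n=0$ otherwise.

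*Step 2: the case $r=\zeta\delta$.* We use $x^*=0$ and linear $\Phi_n$, so the pruning bias is zero.

If $\|v\|\ge2r$, let $\nabla\Phi_n=(v-d_n)/3$, where $d_n=P_nv$ if $p_n=0$ and $d_n=0$ otherwise. Then (18) holds and the heterogeneity is at most $2r/3\le\delta$. Moreover, $\|\nabla\Phi\|\ge(\|v\|-r)/3\ge\|v\|/6$.

If $\|v\|<2r$, let $u$ attain $\chi$ and put $\nabla\Phi_n=\delta u_n/2$, with $u_n$ as follows. For $n\le2f$, take $u_n=u$ and $p_n=1$. For other $n$, take $p_n=0$ and let $u_n$ be the unit vector along $u-P_nu$, or zero if that vector vanishes. Then (18) holds, the heterogeneity is at most $\delta$, and

$$\langle u,\nabla\Phi\rangle\ge\tfrac\delta2\max\{\chi,2f/N\}\ge r/4\ge\|v\|/8 .$$

*Step 3: the case $r=\gamma>\zeta\delta$.* All clients share $\Phi_n(x)=\Lambda\Psi(x/\Lambda)$, where $\Psi$ has a bounded Hessian and $\Lambda$ is large enough for the Lipschitz condition. Since $\nabla\Phi_n(x)=\nabla\Psi(x/\Lambda)$, it suffices to check the other conditions for $\Psi$.

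If $\|v\|\ge2\gamma$, let

$$\Psi=\tfrac13\,h\circ q,\qquad q(x)=\sum_{j:\,v_j\ne0}v_j^2\sin^2(x_j/v_j).$$

Here $h$ is smooth, and $h'$ is nondecreasing, equal to $0$ up to $\gamma^2$ and to $1$ from $2\gamma^2$ on. We have $P_n\nabla q(P_nx)=P_n\nabla q(x)$, and

$$q(P_nx)\le\min\{q(x),\|P_nv\|^2\},\qquad \|P_n\nabla q(x)\|^2\le\min\{\|P_nv\|^2,4q(P_nx)\}.$$

Thus $P_n\nabla\Psi(P_nx)$ vanishes when $p_n=0$ and always has norm at most $\|P_nv\|/3$, which gives (18). The pruning bias equals

$$\tfrac13\,|h'(q(x))-h'(q(P_nx))|\cdot\|P_n\nabla q(x)\|.$$

It vanishes unless $q(P_nx)<2\gamma^2$, and then it is at most $\sqrt8\,\gamma/3\le\gamma$. At $\pi v/4$ we have $q=\|v\|^2/2\ge2\gamma^2$ and $\nabla\Psi=v/3$. Take $x^*=\Lambda\pi v/4$.

If $\|v\|<2\gamma$, let $\Psi$ be a smooth bump supported in the open positive orthant, with $\max\|\nabla\Psi\|=\gamma$. Let $x^*$ maximize $\|\nabla\Phi\|$. Every client that misses a region has $\nabla\Psi(P_nx)=0$, so its pruning bias is at most $\gamma$ and we may take $p_n=0$. The remaining clients, at most $2f$, have no pruning bias and get $p_n=1$. ∎

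### B. Limits of Region-Wise Aggregation

Call a method *region-wise* if block $i$ of every query, report and output depends on the data only through block $i$ of earlier gradients and reports. BRCL is region-wise, and remains so if its filter is replaced by any other rule applied to each region separately.

**Proposition VII.2** (Exponential separation). For every $f\ge1$, there is a pattern with $\Gamma=2f+1$ on which, for $\sigma=\gamma=0$, the convex variant has $\mathfrak e^2\le14f^2\delta^2$. On the same pattern, for every $K$, every region-wise method has an instance and an adversary with

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac18\binom{2f}{f}\delta^2 .$$

*Proof.* Take $3f$ core clients. For each set $S$ of $2f$ core clients, create one scalar region held by $S$ and by one private client. After any $2f$ deletions, the remaining core clients and at most one private client cover all regions, so $\rho_{2f}\le3f$. Lemma V.6(b) gives $\mathfrak e^2\le2f\rho_{2f}b_0^2\le14f^2\delta^2$.

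Draw $v$ uniformly from $\{\pm\delta/2\}^I$. Let $\nabla F_n(x)=Lx+v$ for core clients and $Lx+v-P_nv$ for private clients. Then $\nabla F(x)=Lx+(1-1/N)v$, and the heterogeneity is at most $\delta$. An independent, uniformly random set $B$ of $f$ core clients behaves as if $v$ were $-v$.

Fix a region $i$ with core set $S$, and condition on $B\subset S$. The map $(B,v^i)\mapsto(S\setminus B,-v^i)$ preserves the distribution and everything seen in region $i$. So $\hat x^i$ is conditionally independent of $v^i$, and this region contributes at least $(1-1/N)^2\delta^2/4\ge\delta^2/8$ in conditional expectation. Each $B$ lies in $\binom{2f}{f}$ of the sets $S$. Sum over regions, and fix a pair $(B,v)$ that does at least as badly as the average. ∎

**Remark VII.3** (Scope). Theorems VI.1 and VII.1 identify the minimax floor of mini-batch methods on a fixed pattern as $\Theta(\omega_f(b_0,s)^2)$. The following limits apply.

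- The lower bound does not cover methods that rotate masks.
- Its noise term uses dependent noise and an adversary that sees current reports, both allowed by our model. Its pruning term refers to Assumption V.3 as stated here.
- JRA needs $f$ and bounds on $L,\delta,\sigma,\gamma$. Its constants are large, and we do not claim that the transient term in (15) is optimal.
- The integer variant may take exponential time. The convex variant is proved optimal only in the senses of Corollary VI.2.

## VIII. CONCLUSION

The error floor of Byzantine-resilient partial-model learning depends on the whole mask pattern, through the coverage modulus. Joint aggregation attains this floor, while region-wise aggregation can miss it by a factor exponential in $f$. It remains open whether polynomial time suffices without the slack $(1+\varepsilon)f$, and what the optimal floor is when masks rotate.
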